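# Prescribed Basins of Attraction and Equilibrium Selection Under the Standard Learning Axioms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much of equilibrium selection is fixed by the usual axioms on learning: myopic adjustment, payoff positivity and payoff monotonicity. A *selection* assigns a strict equilibrium to each game and initial state. Take a state space of dimension at least three, and a prior under which the initial state has a density and payoff ties have probability zero. We show that a single smooth rule obeying an axiom can produce a selection with probability arbitrarily close to one if and only if almost every target can be approached, separately, along a path that the axiom permits. The rule depends on the prior, the selection and the tolerance, but each population observes only the current state and its own current payoffs.

Under myopic adjustment, this path condition excludes no selection in almost all symmetric games with at least four actions, and in almost all normal form games with at least three actions per player. With probability tending to one as the number of actions grows, it also excludes nothing under payoff positivity in small uniform random perturbations of the pure coordination game, or under payoff positivity and monotonicity together in square bimatrix games with i.i.d. continuous payoffs.

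KEYWORDS: Adjustment dynamics, attainability, basins of attraction, controllability, equilibrium selection, random games, uncoupled learning.

JEL classification code: C73

## 1 Background

A game with several strict equilibria needs an account of which one will be played. The evolutionary account compares basins of attraction. Since nobody knows exactly how people learn, the theory is usually stated for whole classes of rules. Myopic adjustment requires a population to move toward higher current payoffs (Swinkels, 1993; Sandholm, 2010). Payoff positivity requires that exactly the actions earning more than the average spread. Payoff monotonicity requires better actions to grow at higher rates (Nachbar, 1990; Samuelson and Zhang, 1992). A prediction derived from one of these axioms would survive our ignorance of the details.

Golman and Page (2010) showed that the details can decide the outcome. They built games in which replicator and best response dynamics reach different strict equilibria from nearly every initial state, and they extended the result to two classes of rules. Their games rely on diverging payoffs and on misleading initial best responses. Golman (2011) studied mixtures of rules, and Castro (2016) gave further examples together with conditions for overlapping basins. These papers fix the rules and design or classify games. They leave open what the axioms imply about basins in an ordinary game.

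In this paper we characterize the selections among strict equilibria that are compatible with each axiom, up to an arbitrarily small probability. One restriction is evident: some path respecting the axiom must lead from the initial state toward the selected equilibrium. We would expect many more. Trajectories of one dynamic cannot cross, and a rule that sees only current payoffs must act alike in all games that generate those payoffs. Theorem 1 shows that, when the state space has dimension at least three and the prior is nondegenerate, the evident restriction is the only one.

We then show that this restriction is often empty. Theorem 2 does so for myopic adjustment in generic symmetric games with at least four actions, and in generic normal form games with at least three actions per player. Fix such a size, and a prior with a density on the games having strict equilibria and on initial states. One smooth myopic rule then finds the strict equilibrium with the highest total payoff 99 percent of the time. Another finds the one with the lowest. Both have the rest points of the replicator dynamics and coincide with it near every strict equilibrium. Theorems 3 and 4 reach similar conclusions under the stronger axioms, in two families of large random games.

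The closest results on classes of deterministic rules are local. In generic games only equilibria of index +1 can be stable under myopic adjustment (Demichelis and Ritzberger, 2003). Du (2026) proves the converse, announced by Hofbauer, for generic symmetric games. He uses skew-symmetric transformations of the payoff vector, as we do in Theorem 2. Mahesh et al. (2026) change the stability of equilibria of differentiable games by changing a metric. These constructions are tailored to one game. Stability also cannot discriminate among strict equilibria, which are stable under mild conditions (Sandholm, 2014).

In spirit our result is closer to Debreu's (1974) theorem on excess demand, and to the finding of Bergin and Lipman (1996) that state-dependent mutations undo the predictions of stochastic stability. Pradelski and Young (2012) obtain efficient selection using noise and internal states. Our rules have neither.

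We borrow two further ideas. Carathéodory (1909) linked the inaccessibility of nearby states to the existence of a potential, and Schofield (1978) used related reasoning in the theory of voting. The use of play to transmit payoff information is familiar from uncoupled learning (Hart and Mansour, 2010). Here that information has to be stored in the population state itself, by movements that all obey the axiom.

Section 2 defines the rules and gives an example. Section 3 proves the characterization and applies it to myopic adjustment. Section 4 treats the stronger axioms, and Section 5 discusses the scope of the results.

## 2 The Learning Rules

There are $P\ge1$ populations, and population $p$ has $n_p\ge 2$ actions. The state space $X$ is the product of their simplices. It has interior $X^\circ$, tangent space $T=\bigoplus_pT_p$ and dimension $d=\sum_p(n_p-1)$.

When $P=1$, a game is an $n\times n$ matrix $A$, and the payoff vector is $Ax$. When $P\ge2$, a game is a $P$-player normal form game. In both cases the games form a finite-dimensional vector space $\mathcal G$. We write $\pi^p_G(x)$ for the payoff vector of population $p$ and $\pi_G(x)$ for the list of these vectors. A strict equilibrium is a vertex of $X$ at which each population plays its unique best response.

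A *learning rule* consists of locally Lipschitz maps $V^p:X\times\mathbb R^{n_p}\to T_p$ with $V_i^p\ge0$ whenever $x_i^p=0$. In the game $G$ it generates
$$\dot x^p=V^p\big(x,\pi^p_G(x)\big).$$
Such a rule has no memory and is uncoupled in the sense of Hart and Mas-Colell (2003). A population does not even know its own payoff function. Interior trajectories remain interior, by the Lipschitz condition.

Consider a population with interior state $y$, payoff vector $\pi$ and average payoff $\bar\pi=y\cdot\pi$. A velocity $v$ has growth rates $g_i=v_i/y_i$. The axioms, imposed at all interior states and all payoff vectors, are as follows.

- **(MA)** *Myopic adjustment:* $v\cdot\pi>0$, unless all payoffs are equal, in which case $v=0$.
- **(PP)** *Payoff positivity:* $\operatorname{sign}g_i=\operatorname{sign}(\pi_i-\bar\pi)$ for all $i$.
- **(PM)** *Payoff monotonicity:* $\operatorname{sign}(g_i-g_j)=\operatorname{sign}(\pi_i-\pi_j)$ for all $i,j$.
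- **(PP+PM)** Both of the last two.

Each axiom implies (MA). The replicator velocity $R_i=y_i(\pi_i-\bar\pi)$ satisfies all four.

Fix an axiom. Call $v$ *permitted* if $v+\eta R$ satisfies the axiom for every $\eta>0$. Under (MA) this means $v\cdot\pi\ge0$, with $v=0$ when all payoffs are equal. Under (PP) it means that only above-average actions grow and only below-average actions shrink. Under (PM) it means that $g_i>g_j$ only if $\pi_i>\pi_j$. The permitted velocities form a convex cone that contains $0$ and every velocity satisfying the axiom.

**Definition** An *arc* in the game $G$ is a solution, on a compact time interval, of $\dot z=F(z)$, where $F$ is locally Lipschitz on an open subset of $X^\circ$ and each $F^p(z)$ is permitted at $(z^p,\pi^p_G(z))$. For $x\in X^\circ$, the *attainable set* $\mathrm{Att}_G(x)$ is the closure in $X$ of the set of endpoints of finite chains of arcs starting at $x$.

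Continuous dependence on initial conditions gives two facts. Attainability is transitive through interior states. Also, $\mathrm{Att}_G(x)$ is forward invariant under any Lipschitz field on $X$ that leaves every face invariant and is permitted throughout $X^\circ$.

A *tie* occurs at $(G,x)$ if two actions of some population earn the same payoff, or if an action earns exactly its population's average.

**Definition** A *prior* is a Borel probability measure $\mu$ on $\mathcal G\times X$ whose marginal on $X$ has a density and under which ties have probability zero. A *selection* is a Borel map $\sigma$ that assigns a strict equilibrium of $G$ to $\mu$-almost every $(G,x)$. It is *implementable* under an axiom if, for each $\varepsilon>0$, some rule obeying the axiom satisfies
$$\mu\{(G,x):\text{ the trajectory from }x\text{ in }G\text{ converges to }\sigma(G,x)\}>1-\varepsilon .$$

The prior may be concentrated on one game. A selection is then a proposed division of the state space into basins.

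When $P=1$, let $\Pi$ be the orthogonal projection onto $T$, and put $M=\Pi A|_T$. The game is a potential game exactly when $M$ is symmetric.

### 2.1 An Example

For $|\theta|<1$, consider the coordination game
$$\begin{pmatrix}1&\theta&0&0\\0&1&0&0\\0&0&1&0\\0&0&0&1\end{pmatrix}.$$
It has four strict equilibria. For small $\theta$, each is the best response on about a quarter of the simplex.

At $\theta=0$ this is a potential game. Proposition 1 below gives each equilibrium a neighborhood that no myopic rule can assign to a rival. For $\theta\neq0$ the map $M$ is invertible and not symmetric. Corollary 1 then shows that any Borel division of the simplex into four sets is, up to arbitrarily small measure, the division into basins of some smooth myopic rule. In particular, any one equilibrium can be given nearly the whole simplex. Among general myopic rules, vanishing overlap therefore needs neither diverging payoffs nor misleading actions.

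## 3 Results

We begin with the cases in which myopic adjustment does constrain basins.

**Proposition 1** *Let $P=1$, and suppose that $n\le3$ or that $M$ is symmetric. Under any of the axioms, each strict equilibrium has a neighborhood from which no other strict equilibrium is attainable.*

**Proof** Let $\omega=(Ax)\cdot dx$ on the affine hull of $X$. Near a strict equilibrium $e$ we can write $\omega=\lambda\,d\Phi$ with $\lambda>0$. Indeed, $\omega$ is closed if $M$ is symmetric, and a nonvanishing one-form in dimension at most two has a local integrating factor. By strictness, $d\Phi(e)$ is negative along every edge leaving $e$. So $e$ is a strict local maximizer of $\Phi$ on $X$. Since $\Phi$ does not decrease along arcs, chains starting close enough to $e$ cannot leave a given small ball around it. ∎

Our main theorem says that every constraint on selection comes from a failure of attainability.

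**Theorem 1** *Let $d\ge3$, and fix a prior $\mu$ and any of the four axioms. A selection $\sigma$ is implementable if and only if*
$$\sigma(G,x)\in\mathrm{Att}_G(x)\quad\text{for $\mu$-almost every }(G,x).\tag{1}$$
*The implementing rules can be chosen $C^\infty$, with the same rest points as the replicator dynamics in every game, and equal to the replicator dynamics near the boundary of $X$.*

Necessity is immediate, because finite pieces of interior trajectories are arcs. For sufficiency we construct the rule. It first gathers nearby initial states at one of finitely many points. It then moves along a short curve that branches according to the payoffs observed. The branch taken identifies the game approximately and leads on to the target.

The proof uses four lemmas. The first replaces chains of arcs by paths that can be followed with only approximate knowledge of the game.

Let $w$ be a smooth vector field on $X^\circ$. Call $w^p$ *safe* at $(z,\pi)$ if $w^p(z')$ is permitted at $(z'^p,\pi')$ for all $(z',\pi')$ near $(z,\pi)$. Call $w$ *safe for $G$ at $z$* if every $w^p$ is safe at $(z,\pi_G^p(z))$. This is an open condition on $(G,z)$. A safe component has nonnegative inner product with all nearby payoff vectors, so
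$$w\text{ safe for }G\text{ at }z,\quad w(z)\ne0\quad\Longrightarrow\quad\pi_G(z)\cdot w(z)>0.\tag{2}$$

For a vertex $e$, let $C_e(\rho)$ be the set of states in which every population puts weight greater than $1-\rho$ on its action in $e$. Call $\rho<1/2$ *small for $(G,e)$* if, on the closure of $C_e(\rho)$, all other actions earn strictly less than their population's average. Every strict equilibrium has such a $\rho$. The actions in $e$ are then the unique best responses there, and the field $e-z$ is safe for $G$ on $C_e(\rho)\cap X^\circ$.

**Lemma 1** *Let $e\in\mathrm{Att}_G(x)$ be a strict equilibrium, and let $\rho$ be small for $(G,e)$. There are a neighborhood $\mathcal U$ of $G$, an open ball $N$ around $x$, times $0<t_0<t_1$, and a smooth finite sum*
$$w(t,z)=\sum_kc_k(t)w_k(z),\qquad c_k\ge0,$$
*equal to $w_1(z)$ for $t\le t_0$ and to $e-z$ for $t\ge t_1$, with the following properties. For every $G'\in\mathcal U$ and every solution $\gamma:[0,\infty)\to X^\circ$ of $\dot z=w(t,z)$ starting in $N$:*

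1. *$\gamma$ is injective and has nonzero velocity. It lies in a fixed compact subset of $X^\circ$ for $t\le t_1$, and in $C_e(\rho)$ for $t\ge t_1$.*
2. *$w_k$ is safe for $G'$ at $\gamma(t)$ whenever $t\in\operatorname{supp}c_k$.*
3. *$\gamma(t)\notin N$ for $t\ge t_0$, and $\pi_{G'}(z)\cdot\dot\gamma(t)>0$ for all $t\le t_0$ and $z\in N$.*

*Such a solution exists from every point of $N$.*

We call $w$ a *route* to $e$.

**Proof** Every velocity $v$ permitted at $(z^p,\pi)$ is a limit of values at $z$ of fields that are safe at $(z,\pi)$. If $v=0$, use the zero field. Otherwise let $g=g^+-g^-$ be the growth rates of $v$, split into positive and negative parts.

- Under (MA), use the constant field $v+\eta R$ with $\eta>0$ small.
- Under (PM), use the growth rates $g_i-y\cdot g$ at population state $y$.
- Under (PP) or (PP+PM), use the growth rates $\dfrac{y\cdot g^-}{y\cdot g^+}\,g_i^+-g_i^-$.

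Each field is permitted because of strict inequalities in the payoffs, so it is safe.

Now take an arc of a field $F$. Cover a compact neighborhood of it by finitely many open sets, on each of which some field is safe for $G$ and within $\eta$ of $F$. Follow these fields in time steps that are short relative to a Lebesgue number of the cover. By Gronwall's inequality, the resulting path converges to the arc as $\eta\to0$ and the starting points converge. Hence a finite chain of safe arcs leads from $x$ into $C_e(\rho)$. Continue it forever along $e-z$.

Discard constant pieces, and subdivide the others into injective ones. Erase loops by following the first piece until it first meets a later one, switching to the last piece through that point, and repeating. This leaves an injective path with finitely many corners. At each corner, pass smoothly from the incoming field to the outgoing one through convex combinations during a short time interval.

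As these intervals shrink and the starting point tends to $x$, the solutions converge uniformly to the injective path. By (2), around each time there is a fixed time interval on which a linear functional has positive derivative along all of them. This includes the corners, where (2) applies to both fields. Uniform local injectivity and uniform convergence give injectivity on any fixed bounded time interval. At late times each solution runs along its final ray, inside a neighborhood of $e$ that it did not visit before joining that ray. This proves (1).

Properties (2) and (3) follow from the openness of safety, from injectivity and from the displayed implication (2), after shrinking $t_0$, $N$ and $\mathcal U$. ∎

Assume now that $\sigma$ satisfies the condition of the theorem, and fix $\varepsilon$. We will choose compact sets $\Omega_0\supset\Omega_1\supset\Omega_2\supset\Omega_3$ of pairs $(G,x)$, losing probability less than $\varepsilon/4$ at each choice.

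By Lusin's theorem, choose $\Omega_0\subset\mathcal G\times X^\circ$ without ties, on which $\sigma$ is attainable and locally constant. Choose one $\rho$ that is small for every $(G,\sigma(G,x))$ on $\Omega_0$. Cover $\Omega_0$ by finitely many sets $\mathcal U\times N$ from Lemma 1, shrunk so that $\sigma$ equals the destination of the route on $\Omega_0\cap(\mathcal U\times N)$. Take $\lambda>0$ such that the $\lambda$-ball around each point of $\Omega_0$, in the maximum metric, lies in one of these sets.

Let $K\subset X^\circ$ be a compact set containing the balls $N$ and all their route solutions up to time $t_1$. Choose $\rho'<\rho$ so that the closures of all the sets $C_e(\rho')$ miss $K$.

The next lemma gathers the initial states.

**Lemma 2** *There are $h\in(0,\lambda/3)$, a compact set $\Omega_1$, and a locally constant map $r:\Omega_1\to X^\circ$ with $0<|r(G,x)-x|<h$. Each of its finitely many values $r$ has a closed convex pointed cone $D_r=\prod_pD_r^p$ with nonempty interior. There are also smooth permitted fields $U^p(z^p,\pi)$, defined on open sets, such that for $(G,x)\in\Omega_1$ and $r=r(G,x)$:*

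1. *If $|z-x|\le3h$, all vectors of $D^p_r$ are permitted throughout a neighborhood of $(z^p,\pi_G^p(z))$. Moreover, $U^p(z^p,\pi^p_G(z))\in D_r^p$ if it is defined.*
2. *On the half-open segment $[x,r)$, the value $U^p(z^p,\pi^p_G(z))$ is defined and equals $r^p-z^p$.*

We call the values of $r$ *roots*.

**Proof** Fix $p$. At an interior pair $(y,\pi)$ without ties, the replicator velocity satisfies the axiom with strict inequalities. So some full-dimensional simplex $\Sigma\subset T_p\setminus\{0\}$ consists of velocities that satisfy the axiom throughout a neighborhood of $(y,\pi)$.

Take a fine grid whose walls have probability zero. It gives finitely many disjoint open boxes $Y=Y'\times Y''$ in the space of pairs $(y,\pi)$, each with such a simplex $\Sigma_Y$, that contain $(x^p,\pi^p_G(x))$ for almost every point of $\Omega_0$. Discard the points near the walls. Then choose $h$ so small that moving the state by at most $3h$ keeps every population in its box.

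A *funnel* of $Y$ is a subset of $Y'$ of the form
$$Q=r^p-a\operatorname{conv}(\{0\}\cup\Sigma_Y),\qquad a>0,$$
with apex $r^p$. By Vitali's covering theorem, finitely many disjoint funnels of diameter less than $h/P$ fill $Y'$ up to arbitrarily small volume. Translate them slightly so that all apexes, over all boxes of the population, are distinct. Put $U^p=r^p-z^p$ on each of the disjoint open sets $\operatorname{int}Q\times Y''$.

The initial state has a density. We can therefore choose $\Omega_1$ so that every $x^p$ is interior to a funnel of its box. Let $r(G,x)$ be the list of the apexes. It determines the boxes, and we let $D_r^p$ be the cone generated by the corresponding $\Sigma_Y$. The segment from an interior point of a funnel to its apex stays interior until its end. Both properties follow. ∎

We next attach a tree to each root. Let $m=\dim\mathcal G$, and fix times
$$0<s_1<s_1'<s_2<\dots<s_m<s_m'<1.$$
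For each root choose a smooth *trunk* $\alpha_r:[0,1]\to X^\circ$. It starts at $r$, has length less than $h$, and has velocity in $\operatorname{int}D_r$, constant near time $1$. Take the trunks so short that they are disjoint.

The functionals $G\mapsto\pi^p_{G,i}(z)$ span the dual of $\mathcal G$. Choose a basis among them, indexed by $(p_j,i_j,z_j)$. Its determinant is a nonzero polynomial in $(z_1,\dots,z_m)$. After a small perturbation of the trunk, the observations
$$L_j(G)=\pi^{p_j}_{G,i_j}\big(\alpha_r(s_j)\big),\qquad j=1,\dots,m,$$
are therefore linear coordinates on $\mathcal G$.

For each $r$ and $j$, choose finitely many disjoint closed intervals that contain $L_j(G)$ with probability nearly one. Make them so short that two games with all observations in the same intervals are within distance $h$. Choose $\Omega_2$ so that each of its points has a *label*
$$q=(r,I_1,\dots,I_m),$$
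listing its root and the intervals that contain its observations. Let $\mathcal K_q$ be the compact set of games occurring with label $q$. Write $q|j=(r,I_1,\dots,I_j)$.

Since $3h<\lambda$, one set $\mathcal U\times N$ contains all the points with label $q$, and its ball $N$ also contains the trunk. Assign its route to $q$.

Choose smooth functions $b_j$ and $b_j'$ that vanish up to times $s_j$ and $s_j'$ respectively, are positive afterward, and are constant near $1$. For small vectors $u_{q|j}\in T_{p_j}$ and $u'_{q|j}\in T$, define the *branch*
$$\gamma_q(t)=\alpha_r(t)+\sum_{j=1}^m\big(b_j(t)u_{q|j}+b_j'(t)u'_{q|j}\big),\qquad0\le t\le1.$$
Thus the population that makes observation $j$ reacts first. The others react after its reaction has become visible in the state.

During a short interval $[1,1+\tau]$, pass smoothly through convex combinations from the velocity $\dot\alpha_r(1)$ to the first field $w_1$ of the assigned route. Then follow the route. Stop all branches at a common time $t^*$, by which each has entered $C_e(\rho')$ for its destination $e$.

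Take $\tau$ and the vectors small enough that the velocity lies in $\operatorname{int}D_r$ on $[0,1]$, and that up to time $1+\tau$ the branch stays in $N$ and within $2h$ of $r$. Each branch is then embedded. Indeed, for $G\in\mathcal K_q$, the functional $z\mapsto\pi_G(r)\cdot z$ has positive derivative along the branch up to time $1+\tau+t_0$. After that time the branch never returns to $N$, and its route portion is injective.

**Lemma 3** *The vectors $u_{q|j},u'_{q|j}$ can be chosen so that branches from different roots are disjoint, and so that there are smooth, everywhere permitted fields $W^p(z,\pi)$, compactly supported in $X^\circ\times\mathbb R^{n_p}$, with*
$$W^p\big(\gamma_q(t),\pi_G^p(\gamma_q(t))\big)=\dot\gamma_q^p(t)\qquad\text{for all }q,\ G\in\mathcal K_q,\ t\in[0,t^*].\tag{3}$$
*For $z\in C_e(\rho')$, the value $W^p(z,\pi)$ is a nonnegative multiple of $e^p-z^p$.*

**Proof** Suppose that $q$ and $q'$ have the same root and first differ at $I_j$. Their branches coincide on $[0,s_j]$. We claim that for almost every small choice of the vectors they have no other common point.

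Consider the equation $\gamma_q(t)=\gamma_{q'}(t')$ with $t>s_j'$. The right side does not depend on $u'_{q|j}$. The derivative of the left side with respect to this vector is invertible: it is $b_j'(t)$ times the identity for $t\le1$, and later it is composed with the derivative of a flow. With the other vectors fixed, the solutions $(t,t',u'_{q|j})$ thus lie on a two-dimensional manifold. Its projection to $T$ is null because $d\ge3$. The case $t'>s_j'$ is symmetric.

Suppose next that $s_j<\max(t,t')\le s_j'$. If $P=1$, the same argument applies to $u_{q|j}$ or $u_{q'|j}$. If $P\ge2$, any population other than $p_j$ moves identically and injectively on both branches up to time $s_j'$. Hence $t=t'$, and the equation fails as long as $u_{q|j}\ne u_{q'|j}$. This proves the claim.

Branches from different roots have disjoint portions up to time $1$. The same dimension count excludes all their other intersections.

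Choose the vectors with these properties, and small relative to the gaps between the observation intervals. At the point $\gamma_q(s_j)$ where $q$ and $q'$ separate, population $p_j$ then has different payoff vectors in any game of $\mathcal K_q$ and any game of $\mathcal K_{q'}$.

Fix $p$ and consider the compact sets
$$S_q=\big\{\big(\gamma_q(t),\pi_G^p(\gamma_q(t))\big):G\in\mathcal K_q,\ 0\le t\le t^*\big\}.$$
We first construct the field near a point $(z,\pi)$ of their union. Work in a neighborhood that misses every $S_q$ not containing this point. The remaining branches all pass through $z$ at the same time $t$. There are two cases.

*The remaining branches coincide near time $t$.* Extend their time parameter to a smooth function of the state near $z$, and substitute it into the time-dependent field defining one of them. The $p$-component satisfies (3) locally. It is permitted near $(z,\pi)$ by part 2 of Lemma 1 and part 1 of Lemma 2.

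*Some of them separate at $t=s_j$.* Their sets share the point $(z,\pi)$, so $p\ne p_j$. Their $p$-components therefore coincide near time $t$, with velocity in $\operatorname{int}D_r^p$. Extend the time parameter of this common component to a smooth function of the state of population $p$, and substitute it into that velocity. This field is again permitted and satisfies (3) locally.

If $z\in K$, take the neighborhood disjoint from all the sets $C_e(\rho')$. Otherwise $z$ is on a final ray toward some $e$. Then take the neighborhood inside $C_e(\rho)$, with local field $e^p-z^p$. The sets $C_e(\rho)$ are pairwise disjoint.

Combine the local fields with nonnegative, compactly supported smooth weights that sum to one on $\bigcup_qS_q$. Since the permitted velocities form convex cones, the result has all the stated properties. ∎

It remains to join the funnels to the trees. Let $\Gamma$ be the union of the branches. If $[x,r)$ meets $\Gamma$, then $x$ lies on a ray from $r$ through another point of $\Gamma$. These rays form a null set, again because $d\ge3$. Choose $\Omega_3$ so that none of its segments $[x,r(G,x))$ meets $\Gamma$.

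**Lemma 4** *There are smooth, everywhere permitted fields $V_0^p$, compactly supported in $X^\circ\times\mathbb R^{n_p}$, under which the trajectory from every $(G,x)\in\Omega_3$ enters $C_{\sigma(G,x)}(\rho')$. On each $C_e(\rho')$, the field $V_0^p$ is a nonnegative multiple of $e^p-z^p$.*

**Proof** Let $\Lambda$ be the union of the closed segments $[x,r(G,x)]$ over $\Omega_3$. It is a compact subset of $K$ and meets $\Gamma$ only at roots. Choose $\kappa>0$ so that the closed balls of radius $2\kappa$ around the roots are disjoint, $2\kappa<|x-r(G,x)|$ on $\Omega_3$, and in the ball around $r$:

- $\Gamma$ is an initial piece of $\alpha_r$, along which the distance from $r$ increases;
- $\Lambda$ consists only of pieces of segments ending at $r$;
- $W(z,\pi_G(z))\in\operatorname{int}D_r$ for all games $G$ occurring in $\Omega_3$ with root $r$.

Choose a linear functional $\ell_r$ with $\ell_r(v)\ge|v|$ on $D_r$. In the ball, $\ell_r(z-r)\ge|z-r|$ on $\Gamma$, and $\ell_r(z-r)\le-|z-r|$ on $\Lambda$.

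Outside the open balls $B(r,\kappa/2)$, the sets $\Gamma$ and $\Lambda$ are disjoint and compact. Let $\psi_0$ be a smooth cutoff equal to one near the first and zero near the second. Let $\varphi_r$ be a cutoff supported in $B(r,2\kappa)$ and equal to one on $B(r,\kappa)$. Let $\beta$ be smooth and nondecreasing, zero exactly on $(-\infty,-2]$, and one on $[-1,\infty)$. For small $\delta>0$ put
$$\psi(z)=\Big(1-\sum_r\varphi_r(z)\Big)\psi_0(z)+\sum_r\varphi_r(z)\,\beta\big(\ell_r(z-r)/\delta\big).$$

Let $\chi^p(z,\pi)$ be a cutoff with compact support on which $z$ is interior, $z$ lies outside all the sets $C_e(\rho')$, and $U^p$ is defined. We require $\chi^p(z,\pi^p_G(z))=1$ whenever $(G,x)\in\Omega_3$ has root $r$, the point $z$ lies on $[x,r]$, and $\ell_r(z-r)\le-2\delta$. These arguments form a compact set, so such a cutoff exists. Define
$$V_0^p=\psi W^p+(1-\psi)\chi^pU^p .$$
This field is smooth and permitted, and it has the stated form on each $C_e(\rho')$.

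Start from $(G,x)\in\Omega_3$, with label $q$ and root $r$. We have $\psi=0$ on the segment until $\ell_r(z-r)=-2\delta$. The trajectory follows the segment to that level and crosses it. Its velocity then lies in $D_r$, with $\ell_r(\dot z)\ge c\,\psi(z)$ for some $c>0$. Along this part, $\psi$ is positive and nondecreasing. The trajectory therefore reaches the level $-\delta$ in finite time. It travels at most $\delta$ between the two levels, so it arrives within $3\delta$ of $r$.

Consider the solution of $\dot z=W(z,\pi_G(z))$ from the arrival point. By (3) and Gronwall's inequality, it stays within $O(\delta)$ of $\gamma_q$ on $[0,t^*]$. The bound is uniform, since $W$ does not depend on $\delta$.

While $\gamma_q(t)\in B(r,\kappa/2)$, this solution lies in $B(r,\kappa)$ and $\ell_r$ increases along it, so $\psi=1$. Afterward it is close to $\Gamma\setminus\bigcup_{r'}B(r',\kappa/2)$, and $\psi=1$ on a neighborhood of this set that does not depend on $\delta$. For small $\delta$ the solution is therefore also the trajectory of $V_0$. It ends in $C_{\sigma(G,x)}(\rho')$. ∎

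**Proof of Theorem 1** Let $a_0:X\to[0,1]$ be smooth, equal to one near the boundary, and zero on the projections to $X$ of the supports of the $V_0^p$. For $0<\eta<1$ put
$$V^p=V_0^p+\big(\eta+(1-\eta)a_0\big)R^p .$$
This rule obeys the axiom, by the definition of a permitted velocity. It equals the replicator dynamics near the boundary. By (MA), it also has the same interior rest points.

By Lemma 4, continuous dependence and compactness, one small $\eta$ makes the trajectory from every $(G,x)\in\Omega_3$ enter $C_e(\rho')$, where $e=\sigma(G,x)$. In that set, the share $y$ of each population's equilibrium action satisfies $\dot y\ge c\,\eta\, y(1-y)$ for some $c>0$. The trajectory thus converges to $e$. Finally, $\mu(\Omega_3)>1-\varepsilon$. ∎

We now compute the attainable sets under myopic adjustment. We use the Chow–Rashevskii theorem (Chow, 1939): if a family of smooth vector fields and their iterated Lie brackets span the tangent space at every point of a connected manifold, then any two points are joined by finitely many forward and backward orbit segments of those fields.

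**Theorem 2** *Assume (MA).*

*(a) Let $P=1$. If $M$ is not symmetric and has rank at least three, then $\mathrm{Att}_A(x)=X$ for every interior $x$ outside a proper affine subspace.*

*(b) Let $P\ge2$ and $n_p\ge3$ for all $p$. Then $\mathrm{Att}_G(x)=X$ for Lebesgue almost every $(G,x)$.*

**Proof** (a) Put $f(x)=\Pi Ax$ and $\omega=f\cdot dx$. For each skew-symmetric $J:T\to T$, both $Jf$ and $-Jf$ are permitted. Where $f\neq0$, these fields span $\ker\omega$. Any two of them, $F$ and $F'$, satisfy $\omega([F,F'])=-d\omega(F,F')$. The fields and their brackets therefore span $T$ outside the set
$$Z=\{x:\omega\wedge d\omega=0\text{ at }x\}.$$

The form $d\omega$ is constant, and it is nonzero because $M$ is not symmetric. So $Z$ is an affine subspace, possibly empty. The covectors whose wedge product with a given nonzero two-form vanishes span at most two dimensions. Since $M$ has rank at least three, $Z$ is proper.

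By the Chow–Rashevskii theorem, the points of each component of $X^\circ\setminus Z$ are mutually attainable. There is only one component unless $Z$ is a hyperplane that meets $X^\circ$. In that case $f$ cannot be normal to $Z$ throughout $Z\cap X^\circ$, for $M$ would then map a hyperplane into a line and have rank at most two. At a point where $f$ is not normal to $Z$, some field $Jf$ is transverse to $Z$. That field and its negative connect the two components in both directions. Taking closures proves (a).

(b) Fix interior states $x$ and $y$ that differ only in population $p$, and choose $p'\neq p$. Choose planes $E\subset T_p$ and $E'\subset T_{p'}$ with $y^p-x^p\in E$. Project the payoff vector of population $p$ onto $E$ and rotate it through a right angle. With all other populations held still, this defines a field $F_1$. Define $F_2$ in the same way for $p'$ and $E'$. Both fields and their negatives are permitted.

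On the convex slice of interior states $x+(\xi,\zeta)$ with $(\xi,\zeta)\in E\times E'$, the fields have the form
$$F_1=(a+M_1\zeta,\,0),\qquad F_2=(0,\,b+M_2\xi).$$
The linear map $G\mapsto(a,b,M_1,M_2)$ is onto. For almost every $G$, the matrix $H=M_1M_2$ thus has distinct nonzero eigenvalues. In the coordinates $\xi'=\xi+M_2^{-1}b$ and $\zeta'=a+M_1\zeta$, the fields are linear, with matrices
$$\begin{pmatrix}0&I\\0&0\end{pmatrix}=\mathsf e\otimes I,\qquad\begin{pmatrix}0&0\\H&0\end{pmatrix}=\mathsf f\otimes H .$$
Here $\mathsf e,\mathsf f,\mathsf h$ is the standard basis of $\mathfrak{sl}_2(\mathbb R)$.

Successive brackets give nonzero multiples of $\mathsf h\otimes H$, $\mathsf e\otimes H$, $\mathsf f\otimes H^2$ and $\mathsf h\otimes H^2$. By the Cayley–Hamilton theorem, $\operatorname{span}(H,H^2)=\operatorname{span}(I,H)$. So the generated Lie algebra is $\mathfrak{sl}_2(\mathbb R)\otimes\operatorname{span}(I,H)$.

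If the eigenvalues are real, this is $\mathfrak{sl}_2(\mathbb R)\oplus\mathfrak{sl}_2(\mathbb R)$ acting on $\mathbb R^2\oplus\mathbb R^2$. Otherwise it is $\mathfrak{sl}_2(\mathbb C)$ acting on $\mathbb C^2$. It spans all four directions outside two planes in the first case, and outside the origin in the second. These exceptional sets have codimension at least two and do not disconnect the slice.

Given $M_1$ and $M_2$, the new coordinates of $x$, and those of $y$, are invertible affine functions of $(a,b)$. For almost every $G$, neither point is exceptional, and so $y\in\mathrm{Att}_G(x)$. Changing one population at a time extends this to any fixed pair of interior states.

Finally, the set of pairs $(G,x)$ whose attainable set meets a given open set is open, by the approximation with safe arcs in the proof of Lemma 1. Fubini's theorem, applied to a countable base of $X$, completes the proof. ∎

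**Corollary 1** *Every selection is implementable under (MA) in each of the following cases.*

1. *The prior has a density on $\mathcal G\times X$, and either $P=1$ and $n\ge4$, or $P\ge2$ and every $n_p\ge3$.*
2. *The prior is concentrated on one symmetric game with distinct rows that satisfies the hypothesis of Theorem 2(a), and the initial state is uniform.*

**Proof** For $n\ge4$, almost every matrix satisfies the hypothesis of Theorem 2(a). Ties are zeros of polynomials, and in the first case these are clearly nonzero. In the second case they are nonzero because the rows are distinct and no action earns exactly the average at interior states near a strict equilibrium. Theorems 1 and 2 now apply. ∎

Proposition 1 shows that the bound $n\ge4$ is sharp for symmetric games, and that potential games have to be excluded.

## 4 Narrower Classes of Dynamics

A myopic rule may let some agents switch to worse actions, provided that the population improves on the whole. Payoff positivity is more demanding, and it can determine the outcome. In the three-by-three games of Golman and Page, payoff positive rules agree with one another from nearly every state. We now show that with many actions this agreement can disappear, even very close to pure coordination.

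**Theorem 3** *Fix $0<\theta\le1/20$. Let $P=1$ and $A=I+E$, where the entries of $E$ are independent and uniform on $[-\theta,\theta]$. Let $x$ be uniform on the simplex and independent of $A$. With probability tending to one as $n\to\infty$, all $n$ strict equilibria are attainable from $x$ under (PP).*

We first show that an action which is above average can take over. We then show how to raise any action above average.

**Lemma 5** *If $z$ is interior, $z_s\le1/10$, and action $s$ earns more than the average at $z$, then the vertex $e_s$ is attainable from $z$ under (PP).*

**Proof** Follow the field $\sum_jz_j(\bar\pi-\pi_j)^+(e_s-e_j)$, which is permitted while $s$ is above average. Per unit of mass transferred to $s$, the payoff $\pi_s$ rises by at least $1-2\theta$, and $\bar\pi$ rises by at most $2z_s+4\theta$. Thus
$$\frac{d(\pi_s-\bar\pi)}{dz_s}\ge0.7-2z_s .$$
Integration shows that $\pi_s-\bar\pi$ is at least its initial value until $z_s=0.6$. From then on $s$ beats every other action by at least $0.2-2\theta\ge0.1$. Since $\dot z_s\ge z_s(\pi_s-\bar\pi)$, the path converges to $e_s$. ∎

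**Proof of Theorem 3** With probability tending to one, $\max_jx_j\le2\log n/n$. Condition on such an $x$. Hoeffding's inequality and the standard bound on the norm of a matrix with independent bounded centered entries (Vershynin, 2018, Theorem 4.4.5) give, with probability tending to one,
$$\|E\|=O(\sqrt n),\qquad\|Ex\|_\infty+\|E^\top x\|_\infty\le n^{-0.4},\qquad|x\cdot Ex|\le n^{-0.95}.$$

Call $i$ *high* if $(Ex)_i>n^{-0.9}$, and *low* if $(Ex)_i<-n^{-0.9}$. On the event above, for large $n$, high actions are above average and low actions are below average. By the Berry–Esseen theorem, each property has probability $1/2+o(1)$, even given one entry of row $i$.

For fixed $s$, the events $\{b\text{ is high},\ E_{sb}>\theta/2\}$ with $b\neq s$ are independent and have probability $1/8+o(1)$. For fixed $s\ne b$, put
$$S_{sb}=\{j\notin\{s,b\}:j\text{ is low},\ E_{jb}<-\theta/2,\ E_{sj}<0\}.$$
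The eligible indices belong to this set independently, each with probability $1/16+o(1)$. By Hoeffding's inequality and a union bound, with probability tending to one every $s$ has such a $b$, and every $S_{sb}$ has $x$-mass at least $1/32$.

Fix $s$ and a corresponding $b$. Let $y$ be the restriction of $x$ to $S_{sb}$, normalized to have mass one. Then $\|y\|_2^2=O(\log n/n)$, so $\|Ey\|_2^2=O(\log n)$. Only $O(\log n)$ indices can have $|(Ey)_j|>\theta/8$. Delete them from the support of $y$ and renormalize. This changes $y$ by $o(1)$ in $\ell^1$. The new $y$ therefore satisfies $|(Ey)_j|\le\theta/4$ throughout its support.

Move along $x+t(e_b-y)$ for $0\le t\le n^{-1/4}$. The average payoff changes by $O(tn^{-0.4}+t^2)=o(t)$. The payoff of $b$ rises by at least $(1-2\theta)t$, and the payoff of each action in the support of $y$ falls by at least $\theta t/4$. So the move is an arc under (PP).

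Meanwhile $\pi_s$ rises by at least $\theta t/2$. At $t=n^{-1/4}$ this gain outweighs both the initial deficit, which is $O(n^{-0.4})$, and the change in the average. Lemma 5 now applies. ∎

Our last theorem imposes both of the stronger axioms. In most large two-player games that have pure equilibria, paths of pure best responses fail to connect every nonequilibrium profile to every equilibrium (see Johnston et al., 2026, and the references there). Monotone adjustment can do more, because it can suppress an action so thoroughly that the action remains negligible after it becomes a best response.

**Theorem 4** *Let two players have $n$ actions each, and let all $2n^2$ payoffs be independent draws from one continuous distribution. Fix any interior state $x$. With probability $1-O(\log^7n/n)$, uniformly in $x$, every strict equilibrium is attainable from $x$ under (PP+PM).*

Call the actions of the two populations rows and columns. Let $f(i)$ be the best column against row $i$, and let $j_0$ be the best column against $x^1$. Almost surely these are unique, and each column ranks the rows strictly.

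Fix a target row $s$. For a set $S$ of rows containing $s$, say that the *position* $(S,j)$ is reached if some attainable state $z$ has three properties: $z^1$ has support $S$, $z^2$ is interior, and the rows are ranked against $z^2$ as they are against column $j$. Write $[n]$ for the set of all rows.

**Lemma 6** *The position $([n],j_0)$ is reached. Suppose that $(S,j)$ is reached. Let $i$ be the best row in $S$ against $j$, and let $S'$ consist of the rows in $S$ that do at least as well as $s$ against $j$. Then $(S',f(i))$ and $([n],j)$ are reached. If $i=s$, the pure state $(s,f(s))$ is attainable.*

**Proof** We use the forward invariance of the attainable set noted in Section 2. Running the replicator dynamics in population 2 alone reaches $([n],j_0)$. Interior states are dense in the attainable set, which gives the passage from $(S,j)$ to $([n],j)$.

Now hold population 2 fixed, put $c=\min(\bar\pi,\pi_s)$, and give the rows the growth rates
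$$g_k=a\,(\pi_k-\bar\pi)^+-b\,(c-\pi_k)^+,\qquad a=\sum_lz^1_l(c-\pi_l)^+,\quad b=\sum_lz^1_l(\pi_l-\bar\pi)^+ .$$
This field is Lipschitz, leaves faces invariant, and is permitted under (PP+PM). The shares of the rows in $S'$ never fall. Also $d\bar\pi/dt\ge ab^2$, so $ab=0$ at some limit point. If a row worse than $s$ had positive weight at that point, both $a$ and $b$ would be positive. The limit point therefore has support $S'$.

From there, run the replicator dynamics in population 1 until it is so close to $i$ that $f(i)$ is the unique best column. Then run it in population 2 until that population is close to $f(i)$. This reaches $(S',f(i))$. The states obtained come arbitrarily close to $(i,f(i))$, which proves the last claim. ∎

**Proof of Theorem 4** Condition on the payoffs of player 2. This fixes $f$ and $j_0$. Put $D=\max_j|f^{-1}(j)|$. Since $f$ is a uniform random map, $\mathbb E D=O(\log n)$.

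For each $s$, the profile $(s,f(s))$ is a strict equilibrium with conditional probability $1/n$. Given this event, the columns other than $f(s)$ still rank the rows in independent uniform orders. It suffices to show that the equilibrium then fails to be attainable with probability $O(D\log^6n/n)$. If $j_0=f(s)$, Lemma 6 applies at once, so assume otherwise.

Let $L=\lceil3\log_2n\rceil$. We search in rounds, each of which begins with $S=[n]$. At position $(S,j)$, let $i$ be the best row of $S$ against $j$.

- If $i=s$, the round succeeds.
- Otherwise, if $i$ has been played before in this round, or if this is step $L$, the round fails. Reset $S$ to $[n]$ and play the best row $i^*$ among all rows. The next round begins at $([n],f(i^*))$.
- In the remaining case, play $i$ and move to $(S',f(i))$.

Lemma 6 justifies all these moves. A success makes the equilibrium attainable.

First suppose that every step uses a new independent uniform ranking, so that the rounds are independent. At each step $i$ is uniform on $S$. The chance that it repeats a row of the current round is thus at most $L$ times the chance that it equals $s$. Failure at step $L$ requires some row to beat $s$ in all $L$ rankings, which has probability at most $n2^{-L}\le n^{-2}$. A round therefore succeeds with probability at least
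$$\frac{1-n^{-2}}{L+1}\ge\frac1{2L}.$$
The chance that $2L^2$ rounds all fail is at most $e^{-L}\le n^{-3}$.

Reveal each column of the actual game when it is first visited. The actual search can then be coupled to agree with the idealized one until it is sent to $f(s)$ or to a column already visited. We bound the chance of this event in the idealized process, running all $2L^2$ rounds regardless of success.

That process has at most $2L^3$ steps, and its law is invariant under permutations of the rows other than $s$. Given that a row is played at a specified step, it is therefore uniform among those rows. Its image under $f$ lies in $\{j_0,f(s)\}$ with probability $O(D/n)$.

Rows played in different rounds are independent. Two rows played in the same round form a uniform pair, given that they are distinct. They can coincide only if the later step is a failure at which the best of all rows equals the earlier row, and this has probability at most $1/n$. Hence any two specified steps lead to the same column with probability $O(D/n)$. A union bound gives $O(L^6D/n)$, as required. ∎

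**Corollary 2** *Consider the random games of Theorem 3 under (PP), or those of Theorem 4 under (PP+PM), with an independent uniform initial state. For each $n$, let $\sigma_n$ be any Borel assignment of a strict equilibrium to the pairs $(G,x)$ whose game has one. There are smooth rules $V_n$ obeying the axiom such that, with probability tending to one, either the game has no strict equilibrium or the trajectory converges to $\sigma_n(G,x)$.*

**Proof** Ties have probability zero. Condition on the event that strict equilibria exist and are all attainable. The conditional law is again a prior. Apply Theorem 1 to it with $\varepsilon=1/n$. ∎

## 5 Discussion

Golman and Page showed that a carefully chosen game can make the learning rule decisive. Under myopic adjustment, we find that almost any symmetric game with at least four actions and several strict equilibria will do. Comparisons across games add no restrictions, since one rule can produce the prescribed basins in nearly all games of a given size at once. In these games, any tendency of myopic learning toward efficient, safe or initially attractive equilibria must come from assumptions beyond myopia. The same holds asymptotically for the stronger axioms in the two random families of Section 4.

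The rules we construct are not models of how people behave. They are designed for a prior and a tolerance, they use action labels and payoff levels, and they react to very fine features of the state. We give no bound on their convergence times. Their role is to establish what the axioms fail to exclude. Theorem 1 does not cover conditions that link behavior across states, such as a fixed Lipschitz bound or a common functional form, so such conditions are the natural place to look for robust predictions.

Theorem 1 also reduces the remaining questions about these axioms to questions about single paths. We have not determined the attainable sets for payoff monotone learning in one population. Whatever they are in a given game with at least four actions and ties only on a null set, they describe exactly which basins of strict equilibria such learning can approximate.
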